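# Approximating the Ratio-Cut of Graphs and Hypergraphs from Subgradients Alone

Claude

*Autonomous unpublished manuscript*

**Abstract.** The minimum ratio-cut is the minimum of a quotient of two piecewise linear functions, and subgradient descent on this quotient is a known heuristic. We give a stochastic subgradient method with a worst-case guarantee. It keeps $n$ position vectors, evaluates two subgradients per iteration, and solves no linear, semidefinite, flow or eigenvalue problem. On connected instances its approximation factor is $O(\log n)$ for graphs, $O(\log r\log n)$ for hypergraphs of rank $r$, and $O(\sqrt r\log n)$ if the hyperedges carry arbitrary symmetric submodular costs. With a suitable step size, the expected number of iterations is polynomial in $n$ and in the quotient of the largest degree by the capacity of the optimal cut.

A second algorithm, which does use semidefinite constraints, reaches $O(\sqrt{\log n})$ in randomized polynomial time for hypergraphs with integer cut capacities. It also allows hyperedge costs that are symmetric concave functions of a weighted count. Both algorithms see the instance only through capacities of cuts, and the number of hyperedges may be exponential. For hypergraphs of unbounded rank in this model, the best earlier factor known to us is $O(\sqrt{n/\log n})$.

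## 1 Introduction

The ratio-cut problem asks for a cut whose capacity is small compared with the product of the weights of its sides. It is a basic step in clustering, circuit layout and divide-and-conquer algorithms. For graphs it can be approximated within $O(\log n)$ by multicommodity flow [12] and within $O(\sqrt{\log n})$ by semidefinite programming [1].

Freivalds [8] proposed a more direct approach. He placed the nodes on a line, wrote the problem as an exact nondifferentiable program, and applied subgradient steps, reading a cut off the sorted positions after each step. Related descent methods were later studied in [3, 10]. Freivalds proved that a cut is within a factor 2 of the optimum if no transfer of a set of nodes from one side to the other improves it. This gives no bound for a run of polynomial length. Moreover, a recent preprint [17] announces that every constant factor is NP-hard, which would make such cuts NP-hard to find. The question that remains is what subgradients and sorting can guarantee in polynomial time.

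The question is most significant for hypergraphs. A subgradient carries the same information as the capacities of $n$ nested cuts. A graph can be reconstructed from $O(n^2)$ capacities, but for a hypergraph polynomially many do not suffice even to construct a cut sparsifier [6]. The known logarithmic approximations for hypergraphs [5, 14, 19] work with the individual hyperedges. Closest to our setting is the work of Chen, Orecchia and Tani [5], which starts from a similar continuous program but needs flows and their decompositions. With capacities alone, Svitkina and Fleischer [18] obtain the factor $O(\sqrt{n/\log n})$. They also prove that it is optimal for general symmetric submodular functions.

In this paper we show that subgradients suffice. We keep one position vector for each node, merge these vectors at random into a single one, and use the subgradient at the merged vector to correct all of them. On connected instances this gives the factor $O(\log n)$ for graphs, $O(\log r\log n)$ for hypergraphs of rank $r$, and $O(\sqrt r\log n)$ for symmetric submodular costs of rank $r$ (Theorem 4). The number of iterations is polynomial when the capacities are polynomially bounded integers. By [18], the exponent of $r$ in the last factor cannot be lowered. For hypergraphs with ordinary or symmetric concave costs we then improve the factor to $O(\sqrt{\log n})$, using the same oracle and the ellipsoid method (Theorem 6). This matches the best factor known when the hypergraph is listed explicitly.

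Several tools are borrowed. Merging by exponential clocks is a known rounding technique [4, 16]. Differentiating a randomly perturbed discrete solution through the density of the noise is used, for example, in [2]. Our two kinds of steps correspond to the two cases in the rounding of Leighton and Rao [12]. The new parts are two inequalities for the subgradient at the merged vector (Theorems 2 and 3) and a graph that is sampled from cut capacities (Theorem 5).

## 2 Problem Formulation

The node set is $V=\{1,\dots,n\}$. The node weights $d_i\ge0$ sum to 1, and at least two are positive. We write $A'=V\setminus A$, and $v(A)=\sum_{i\in A}v_i$ for a vector $v$.

An edge is a set $e\subseteq V$ of at least two nodes together with a cost function $f_e$ on its subsets, as in [13]. We require that $f_e$ is submodular, that $f_e(\emptyset)=0$, and that $f_e(S)=f_e(e\setminus S)$. Such a function is nonnegative. We abbreviate $f_e(A\cap e)$ to $f_e(A)$. The rank $r$ is the largest size of an edge. The capacity and the ratio of a cut are

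$$C(A)=\sum_e f_e(A),\qquad R(A)=\frac{C(A)}{d(A)\,d(A')},$$

with $R(A)=\infty$ if the denominator is zero. Let $R^*$ be the minimum ratio and let $\Delta=\max_i C(\{i\})$. The instance is *connected* if $C(A)>0$ for all $A\ne\emptyset,V$. Our algorithms know $d$ and can evaluate $C$. They do not know the edges.

**Definition 1.** *An edge is concave if $f_e(S)=\psi(\gamma(S))$, where the $\gamma_i\ge0$ are weights belonging to this edge, $\psi$ is concave, $\psi(0)=0$, and $\psi(s)=\psi(\gamma(e)-s)$. It is basic if*

$$f_e(S)=\min\{\gamma(S),\ \gamma(e\setminus S),\ \theta\},\qquad 0<\theta\le\gamma(e)/2. \tag{1}$$

Costs of this kind are studied in [20]. Graph edges and ordinary hyperedges of capacity $\theta$ are basic, with all $\gamma_i=\theta$. Every concave cost is a nonnegative combination of basic ones. To see this, interpolate $\psi$ linearly between the attained arguments and write it on $[0,\gamma(e)/2]$ as a nonnegative combination of functions $\min\{s,\theta\}$.

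**Definition 2.** *For $x\in\mathbb R^n$, order the nodes by decreasing $x_i$, with the smaller index first in a tie. The sets $A_t$ of the first $t$ nodes are the positional cuts of $x$. If $i$ is the $t$-th node, put $q_i(x)=C(A_t)-C(A_{t-1})$. Put*

$$F(x)=\langle q(x),x\rangle,\qquad H(x)=\sum_{i<j}d_id_j|x_i-x_j|.$$

The function $F$ is the Lovász extension of $C$, and $q(x)$ is a subgradient of it [15]. For a graph, $F(x)=\sum_{i<j}c_{ij}|x_i-x_j|$, and minimizing $F/H$ is the program of [8]. We use four standard properties.

- **(P1)** The components of $q=q(x)$ sum to zero, and $|q(A)|\le C(A)$ for every $A$. In particular $|q_i|\le\Delta$.
- **(P2)** The vector $q(x)$ depends only on the order of the nodes. The component $q_i$ does not increase when another coordinate $x_j$ increases.
- **(P3)** We have $q=\sum_eq^e$, where $q^e$ is defined from $f_e$ and depends only on the order within $e$. It satisfies (P1) and (P2) with $f_e$ in place of $C$.
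- **(P4)** If all positional cuts of $x$ have ratio greater than $\lambda$, then $F(x)\ge\lambda H(x)$. The inequality is strict if $H(x)>0$.

Property (P4) holds because $F(x)$ and $H(x)$ are the same nonnegative combination of the numbers $C(A_t)$ and $d(A_t)d(A_t')$, respectively. The capacities $C(A_t)$ are partial sums of $q(x)$, so the best positional cut can be found from the subgradient.

## 3 Subgradients at Random Positions

In this section $P$ is an $n\times n$ matrix with positive entries and unit row sums.

**Definition 3.** *Let $\xi_1,\dots,\xi_n$ be independent exponential variables with mean 1, called clocks. The position and the winner of node $i$ are*

$$x_i=\min_a\frac{\xi_a}{P_{ia}},\qquad w(i)=\arg\min_a\frac{\xi_a}{P_{ia}}.$$

*The matrix $M=M(P)$ has the entries $M_{ia}=\mathbb E[\,q_i(x)(\xi_a-1)\,]$.*

The winners are almost surely unique. Fix $i$ and write

$$\xi_a=x_iP_{ia}+\xi'_a. \tag{2}$$

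We have $\Pr[w(i)=b]=P_{ib}$. Conditionally on $w(i)=b$, we have $\xi'_b=0$, and the $n$ variables $x_i$ and $\xi'_a$ ($a\ne b$) are independent exponentials with mean 1. This is the lack of memory of the exponential distribution.

The first statement says that different winners keep the positions apart. It is a version of a familiar estimate for correlated rounding, compare [11].

**Theorem 1.** *For all $i,j$ we have $\mathbb E|x_i-x_j|\ge\Pr[w(i)\ne w(j)]$.*

*Proof.* Let $\sigma=\sum_a\max\{P_{ia},P_{ja}\}$. The variable $\min\{x_i,x_j\}$ is exponential with rate $\sigma$, so $\mathbb E|x_i-x_j|=2-2/\sigma$. Also

$$\Pr[w(i)=w(j)=a]=\Big(\sum_b\max\Big\{\frac{P_{ib}}{P_{ia}},\frac{P_{jb}}{P_{ja}}\Big\}\Big)^{-1}\ge\frac{\min\{P_{ia},P_{ja}\}}{\sigma}.$$

Summing over $a$ gives $\Pr[w(i)=w(j)]\ge(2-\sigma)/\sigma$. □

The next two theorems show that $M$ can serve as a search direction. It has a large product with $\ln P$ whenever the positions are expensive, and a small product with every cheap cut.

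**Theorem 2.** *All row and column sums of $M$ are zero, and*

$$\sum_{i,a}M_{ia}\ln P_{ia}\ \ge\ \mathbb E F(x). \tag{3}$$

*Proof.* Take a smooth probability density $\rho$ with compact support in $\{s:s_1>\dots>s_n\}$, and put $\tilde q(y)=\int q(y+\varepsilon s)\rho(s)\,ds$. This map is smooth and has bounded derivatives. As $\varepsilon\to0$ it converges boundedly to $q$ at every point, including points with ties. Since $q(x)=q(\ln x)$, it suffices to prove the statements with $u=\tilde q(\ln x)$ in place of $q(x)$ and $\langle u,x\rangle$ in place of $F(x)$.

Let $J_{ij}=\partial_j\tilde q_i(\ln x)$. By (P1) and (P2), the row and column sums of $J$ are zero, and $J_{ij}\le0$ for $i\ne j$.

If $T$ is exponential with mean 1, integration by parts gives

$$\mathbb E[(T-1)\varphi(T)]=\mathbb E[T\varphi'(T)] \tag{4}$$

for locally Lipschitz $\varphi$ on $(0,\infty)$ with $\varphi(t)$ and $t\varphi'(t)$ bounded. We apply (4) in two ways.

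First take $T=\xi_a$, with the other clocks fixed. The derivative of $\ln x_j$ is $1/\xi_a$ if $w(j)=a$ and zero otherwise. Hence

$$M_{ia}=\mathbb E\sum_{j:\,w(j)=a}J_{ij}.$$

This proves the claim about the sums. Now put

$$t_{ij}=\frac{x_iP_{i,w(j)}}{\xi_{w(j)}},$$

so that $0<t_{ij}\le1$ and $t_{ii}=1$. The difference between $\ln t_{ij}$ and $\ln P_{i,w(j)}$ is a function of $i$ plus a function of $j$. Such terms vanish when summed against $J$. Therefore

$$\sum_{i,a}M_{ia}\ln P_{ia}=\mathbb E\sum_{i,j}J_{ij}\ln t_{ij}. \tag{5}$$

Next take $T=x_i$ in the representation (2), with $w(i)$ and $\xi'$ fixed. The derivative of $\ln x_j$ is now $P_{i,w(j)}/\xi_{w(j)}$. Thus $\mathbb E[(x_i-1)u_i]=\mathbb E\sum_jJ_{ij}t_{ij}$. We sum over $i$ and use $\sum_iu_i=0$ and $\sum_{i,j}J_{ij}=0$ to obtain

$$\mathbb E\langle u,x\rangle=\mathbb E\sum_{i,j}J_{ij}(t_{ij}-1). \tag{6}$$

The diagonal terms of (5) and (6) are zero. For $i\ne j$ we have $J_{ij}\le0$ and $\ln t_{ij}\le t_{ij}-1$. So (5) is at least (6). □

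**Definition 4.** *Let $\kappa_e=\min\{\sqrt{|e|},\,4(2+\ln|e|)\}$ if $e$ is concave, and $\kappa_e=\sqrt{|e|}$ otherwise. Put $\kappa=\max_e\kappa_e$.*

**Theorem 3.** *For every $B\subseteq V$,*

$$\Big|\sum_{i,a\in B}M_{ia}\Big|\le\kappa\,C(B). \tag{7}$$

*Proof.* Let $Y=\sum_{a\in B}(\xi_a-1)$. The sum in (7) equals $\sum_e\mathbb E[q^e(B)Y]$, where $q^e$ is evaluated at $x$. We show that each term has absolute value at most $\kappa_ef_e(B)$.

*Arbitrary edges.* Let $\mathcal G$ record the winner of each node of $e$ and the clocks of these winners. It determines $x_i$ for $i\in e$, and hence $q^e$. The only information it gives about any other clock is $\xi_a>\max_{i\in e}x_iP_{ia}$. So, given $\mathcal G$, the other clocks are independent shifted exponentials of variance 1. At least $|B|-|e|$ of them belong to $B$. Therefore

$$\mathbb E\big[\mathbb E[Y\mid\mathcal G]^2\big]=|B|-\mathbb E\operatorname{Var}(Y\mid\mathcal G)\le|e|.$$

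As $|q^e(B)|\le f_e(B)$, the Cauchy–Schwarz inequality gives the bound $\sqrt{|e|}\,f_e(B)$.

*Concave edges.* By linearity we may assume that $e$ is basic. Fix $i\in e$, condition on $w(i)=b$, and use (2). Then

$$Y=x_i\sum_{a\in B}P_{ia}-\mathbf 1[b\in B]+\sum_{a\in B\setminus\{b\}}(\xi'_a-1). \tag{8}$$

Increasing $\xi'_a$ leaves $x_i$ fixed and does not decrease any other position. By (P2), each number $\mathbb E[q^e_i(\xi'_a-1)]$ with $a\ne b$ is thus nonpositive.

Further, $q^e_i$ is unchanged when $x_i$ and $\xi'$ are multiplied by the same positive factor. The sum of independent exponentials with mean 1 is independent of their proportions. Hence these nonpositive numbers add up to $-\mathbb E[q^e_i(x_i-1)]$, and any partial sum of them has absolute value at most $\mathbb E[|q^e_i|(1+x_i)]$.

The first two terms of (8) together have absolute value at most $1+x_i$. Averaging over $b$, we get

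$$|\mathbb E[q^e_iY]|\le2\,\mathbb E\big[|q^e_i|(1+x_i)\big]. \tag{9}$$

By (1), $|q^e_i|\le\gamma_i$. Summing (9) over $B\cap e$ gives the bound $4\gamma(B\cap e)$. Since $q^e(B)=-q^e(B')$, we also have the bound $4\gamma(e\setminus B)$.

Along the positional cuts the cost (1) first rises and then falls, so $\sum_i|q^e_i|\le2\theta$. A union bound gives $\mathbb E\max_{i\in e}x_i\le1+\ln|e|$. Summing (9) over all of $e$ now gives the bound $4\theta(2+\ln|e|)$. The least of the three bounds is at most $4(2+\ln|e|)f_e(B)$. □

## 4 The Algorithm

The state is an $n\times n$ matrix $Z$. Its column $a$ is a position vector in which node $a$ sits at the origin. The feasible set is

$$\Omega=\Big\{Z\ge0:\ Z_{aa}=0\ \text{ and }\ \sum_id_iZ_{ia}\ge1\ \text{ for every }a\Big\}.$$

The Euclidean projection onto $\Omega$ treats the columns separately. In column $a$ it sets $Z_{aa}=0$ and replaces every other entry by $\max\{0,Z_{ia}+\mu d_i\}$. Here $\mu\ge0$ is the least value that makes the column feasible, and it is found by sorting.

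```
algorithm clock-ratio-cut(eta)
  K = 2 ln(2n)
  Z = projection of the zero matrix
  repeat
    P[i][a] = exp(-K Z[i][a]), with each row scaled to sum 1
    draw the clocks xi; compute the positions x and the winners w
    draw a node j with probability d[j];  z = column w(j) of Z
    u = q(x);  v = q(z)
    record the best positional cuts of x and of z
    Z[i][a] = Z[i][a] + eta * u[i] * (xi[a] - 1)     for all i, a
    Z[i][w(j)] = Z[i][w(j)] - eta * v[i]             for all i
    Z = projection of Z
end
```

An iteration takes two subgradient evaluations and $O(n^2\log n)$ further operations on real numbers.

**Theorem 4.** *Let the instance be connected, let $B$ be a minimum ratio-cut, and let the step size satisfy*

$$\frac{R^*}{4n^2\Delta^2}\le\eta\le\frac{R^*}{2n^2\Delta^2}.$$

*Then the algorithm records a cut of ratio at most $48\,\kappa\ln(2n)\,R^*$ after an expected number of iterations not exceeding*

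$$576+n^4\Delta^2/C(B)^2 .$$

*Proof.* Assume $d(B)\le1/2$. Let $Z^*_{ia}=1/d(B)$ if exactly one of $i,a$ is in $B$, and $Z^*_{ia}=0$ otherwise. Then $Z^*\in\Omega$. Put $\lambda=24\kappa KR^*$, and call an iteration successful if it records a cut of ratio at most $\lambda$. We show that $Z$ approaches $Z^*$ in expectation as long as success is unlikely.

Fix the current $Z$, and let $p$ be the probability that the next iteration is successful. Before projecting, that iteration subtracts $\eta G$ from $Z$, where

$$G_{ia}=-q_i(x)(\xi_a-1)+q_i(z)\,\mathbf 1[a=w(j)].$$

*Step 1: one of the two vectors is spread out.* The weighted mean of $z$ is at least 1, so

$$H(z)=\sum_{i,l}d_id_l(z_l-z_i)_+\ge\sum_id_i(1-z_i)_+\ge\tfrac12\,d(\{i:z_i\le\tfrac12\}).$$

Put $h=H(x)+\min\{H(z),1/2\}$. Let $i$ be a further independent random node with distribution $d$. The last inequality and Theorem 1 give

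$$\mathbb Eh\ge\tfrac12\Pr[w(i)\ne w(j)]+\tfrac12\Pr\big[w(i)=w(j),\ Z_{i,w(i)}\le\tfrac12\big]\ge\tfrac12\Pr\big[Z_{i,w(i)}\le\tfrac12\big].$$

Since $Z_{ii}=0$, we have $P_{ia}\le e^{-KZ_{ia}}$. Hence $Z_{i,w(i)}>1/2$ has probability at most $ne^{-K/2}=1/2$, and $\mathbb Eh\ge1/4$.

*Step 2: the product with $Z$ is large.* The rows of $M$ sum to zero, so the scaling of the rows of $P$ does not affect the left side of (3). Thus $-K\langle M,Z\rangle\ge\mathbb EF(x)$. The second part of $G$ contributes $F(z)$ to $\langle G,Z\rangle$. As $K\ge1$,

$$\mathbb E\langle G,Z\rangle\ge\mathbb E[F(x)+F(z)]/K.$$

In an unsuccessful iteration, (P4) gives $F(x)+F(z)\ge\lambda h$. From $H(x)\le\sum_id_ix_i$ we get $\mathbb Eh^2\le(\sqrt2+1/2)^2<4$. So the successful outcomes contribute at most $2\sqrt p\le1/24+24p$ to $\mathbb Eh$. Consequently

$$\mathbb E\langle G,Z\rangle\ge\frac\lambda K\Big(\frac5{24}-24p\Big)=\kappa R^*(5-576p). \tag{10}$$

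*Step 3: the product with $Z^*$ is small.* We have $d(B)Z^*_{ia}=\mathbf 1_B(i)+\mathbf 1_B(a)-2\cdot\mathbf 1_B(i)\mathbf 1_B(a)$. The first two terms vanish when summed against $M$. By Theorem 3, $-\langle M,Z^*\rangle\le2\kappa C(B)/d(B)$. By (P1), the second part of $G$ contributes at most $C(B)/d(B)$. Since $C(B)/d(B)\le R^*$ and $\kappa\ge1$,

$$\mathbb E\langle G,Z^*\rangle\le3\kappa R^*. \tag{11}$$

*Step 4: counting the iterations.* Let $D=\|Z-Z^*\|^2$ in the Frobenius norm, and let $D^+$ be its value after the iteration. By (P1), $\mathbb E\|G\|^2\le2n^2\Delta^2+2n\Delta^2\le4n^2\Delta^2$. Hence $\eta^2\,\mathbb E\|G\|^2\le2\eta\kappa R^*$. Projection does not increase the distance to $Z^*$, so (10) and (11) give

$$\mathbb ED^+\le D-2\eta\kappa R^*(1-576p).$$

Let $\tau$ be the first successful iteration. Sum this inequality over the iterations up to $\min\{\tau,T\}$ and take expectations. The success probabilities add up to $\Pr[\tau\le T]\le1$. Initially $D\le\|Z^*\|^2\le n^2/(2d(B)^2)$, and $D$ is never negative. Letting $T\to\infty$, we obtain

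$$\mathbb E\tau\le576+\frac{n^2}{4\eta\kappa R^*d(B)^2}\le576+\frac{n^4\Delta^2}{(R^*d(B))^2}.$$

Finally, $R^*d(B)\ge C(B)$. □

For graphs $\kappa=\sqrt2$, for concave edges $\kappa=O(\log r)$, and always $\kappa\le\sqrt r$. The algorithm uses neither $\kappa$ nor $r$. The step size is found by trying powers of two in place of $R^*$. The dependence on $\Delta/C(B)$ can be removed by preprocessing.

**Corollary 1.** *Let the instance be connected, with integer $C$ and rational $d$. A cut of ratio $O(\kappa\log n)R^*$ can be found with probability at least $2/3$, using a number of capacity evaluations and real operations that is polynomial in $n$, $\log\Delta$ and the encoding length of $d$.*

*Proof.* Guess a power of two $U$ with $C(B)\le U\le2C(B)$. Merge all nodes that no cut of capacity at most $U$ separates. The classes are found by submodular minimization [9]. The cut $B$ survives, edges do not grow, and concave edges stay concave.

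Each class is an intersection of fewer than $n$ sets of capacity at most $U$. By submodularity and nonnegativity, the new instance has $\Delta\le nU$. Theorem 4 now gives $O(n^6)$ expected iterations, and we stop after three times this bound. There are polynomially many guesses for $U$ and $\eta$, and we return the best cut found. □

## 5 A Better Factor for Concave Edges

For concave edges we can extract from the oracle an ordinary graph that lies below $C$ on all cuts and is close to $C$ on the positional cuts of a given vector. This allows us to apply the rounding theory of graphs. For pair capacities $c_{ij}$, we write $c[A]$ for the capacity of the cut $A$ in the graph they define.

**Definition 5.** *Number the nodes in the order of $x$. For $X\subseteq V$ put $g(S)=C(S\cup X)$. For $i<j$, using interval notation for sets of nodes, let*

$$c^X_{ij}=g([i,j))+g((i,j])-g((i,j))-g([i,j]).$$

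These numbers are nonnegative by submodularity.

**Theorem 5.** *Suppose that all edges are concave, and let $X$ contain each node independently with probability $1/8$. Then:*

1. *$\mathbb E\,c^X[A]\le8C(A)$ for every $A\subseteq V$;*
2. *$\mathbb E\,c^X[A]\ge C(A)/8$ for every positional cut $A$ of $x$;*
3. *$c^X[A]\le n^2C(A)/2$ for every $A$ and every $X$.*

*Proof.* The construction is linear in $C$, so assume that $C$ is a single basic cost (1). Put $\gamma_i=0$ outside the edge, and $\Gamma=\gamma(V)$.

For $j\ge i$ let $m_i(j)=g([i,j])-g((i,j])$. Then $c^X_{ij}=m_i(j-1)-m_i(j)$ and $|m_i(j)|\le\min\{\gamma_i,\theta\}$. Hence the capacities from $i$ to later nodes sum to at most $2\min\{\gamma_i,\theta\}$. The definition is unchanged by reversing the order, so the same holds for the capacities to earlier nodes. If $A$ separates $i$ from $j$, it follows that $c^X_{ij}\le2\min\{\gamma_i,\gamma_j,\theta\}\le2C(A)$. This proves statement 3.

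The same estimates give $c^X[A]\le4\min\{\gamma(A),\gamma(A')\}$. The total capacity of the graph telescopes to

$$\sum_i\big(m_i(i)-m_i(n)\big)=\sum_{i\notin X}\big(C(X\cup\{i\})-C(X)\big)+C(X).$$

A node is seven times as likely to be outside $X$ as inside it. So the expectation of the last sum is

$$7\,\mathbb E\sum_{i\in X}\big(C(X)-C(X\setminus\{i\})\big)\le7\,\mathbb EC(X),$$

where the inequality follows from submodularity. The expected total capacity is therefore at most $8\theta$. This proves statement 1.

For $A=[1,t]$, telescoping and the symmetry of $C$ give

$$c^X[A]=C(A\cup X)+C(A'\cup X)-C(X)=C(A'\setminus X)+C(A\setminus X)-C(V\setminus X).$$

Put $u=\gamma(A\setminus X)$ and $v=\gamma(A'\setminus X)$. The cost of a set of weight $s$ is $\min\{s,\theta\}-(s-\Gamma+\theta)_+$, and the subtracted function is superadditive. Thus

$$c^X[A]\ge\min\{u,\theta\}+\min\{v,\theta\}-\theta=\min\{u,\ v,\ \theta,\ u+v-\theta\}.$$

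By Markov's inequality, each of the independent events $u\ge\frac23\gamma(A)$ and $v\ge\frac23\gamma(A')$ has probability at least $5/8$. When both occur, $u+v-\theta\ge\theta/3$, because $\Gamma\ge2\theta$. In that case $c^X[A]\ge C(A)/3$. Since $c^X[A]$ is never negative, its expectation is at least $\frac{25}{192}C(A)\ge C(A)/8$. □

Now average $N=\lceil32n^4(n+\ln(2/\delta))\rceil$ independent copies of $c^X$. By statement 3, Hoeffding's inequality and a union bound, with probability at least $1-\delta$ every cut $A$ of the average is within $C(A)/16$ of its expectation. After division by 9 we have a graph $c$ such that

$$c[A]\le C(A)\ \text{ for all }A,\qquad\sum_{i<j}c_{ij}|x_i-x_j|\ge F(x)/144. \tag{12}$$

We combine this with a known rounding theorem. A semimetric $\ell$ has *negative type* if its distances are the squared Euclidean distances of some point set. Put $H(\ell)=\sum_{i<j}d_id_j\ell_{ij}$. The result of Arora, Rao and Vazirani [1], in the form for product weights given in [7], is as follows.

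> Given $d$ and a semimetric $\ell$ of negative type on $n$ points, one can find in randomized polynomial time, with high probability, a vector $x$ such that $|x_i-x_j|\le\ell_{ij}$ for all $i,j$ and $H(x)\ge H(\ell)/\beta$. Here $\beta=O(\sqrt{\log n})$.

**Theorem 6.** *Suppose that all edges are concave, $C$ is integer valued and $d$ is rational. There is a randomized algorithm that accesses the instance only by evaluating $C$ and, with probability at least $2/3$, returns a cut of ratio $O(\sqrt{\log n})R^*$. Its running time is polynomial in $n$, $\log(1+\Delta)$ and the encoding length of $d$. It does not otherwise depend on the number or the sizes of the edges.*

*Proof.* We may assume $\Delta\ge1$, since otherwise $C=0$. Fix $\lambda>0$ with $\lambda\ge2R^*$. We show how to find a cut of ratio at most $144\beta\lambda$.

Let $Q$ be the convex set of semimetrics of negative type with all distances at most 1. It has a polynomial time separation oracle, which checks linear inequalities and the positive semidefiniteness of one matrix. It contains the cut polytope $Q_0$, the convex hull of the 0/1 semimetrics $\ell^A$ of all cuts. For a minimum ratio-cut $B$ put

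$$Q_B=(1-\varepsilon)\ell^B+\varepsilon Q_0,\qquad\varepsilon=\min\Big\{\frac14,\ \frac{\lambda\,d(B)d(B')}{4n\Delta}\Big\}.$$

Then $Q_B\subseteq Q$. The polytope $Q_0$ has full dimension $m=\binom n2$ and integer vertices, so $Q_B$ has volume at least $\varepsilon^m/m!$.

All capacities are at most $n\Delta$. Hence every $\ell\in Q_B$, and every graph $c$ with $c[A]\le C(A)$ for all $A$, satisfy

$$\sum_{i<j}c_{ij}\ell_{ij}\le C(B)+\varepsilon n\Delta\le\tfrac34\lambda\,d(B)d(B')\le\lambda H(\ell). \tag{13}$$

In particular, $H$ is positive on $Q_B$.

Run the ellipsoid method [9], starting with a ball that contains $[0,1]^m$. If the current center $\ell$ is outside $Q$, or if $H(\ell)=0$, we have a hyperplane separating it from $Q_B$. Otherwise compute $x$ by the rounding theorem. Stop if a positional cut of $x$ has ratio at most $144\beta\lambda$. If none has, sample a graph $c$ as in (12). By (P4),

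$$\sum_{i<j}c_{ij}\ell_{ij}\ge\frac{F(x)}{144}>\beta\lambda H(x)\ge\lambda H(\ell).$$

Together with (13), this gives a linear inequality that separates $\ell$ from $Q_B$. The volume bound therefore forces the method to stop after polynomially many steps. We make the failure probability of each rounding and sampling step small enough for a union bound.

Try for $\lambda$ all powers of two between $1/(144\beta)$ and $1+4R(\{i\})$, where $i$ is a node of positive weight. Cut each run off at the polynomial step bound, and return the best cut found. A cut of positive capacity has ratio at least 4. So if $R^*>0$, one of the values lies in $[2R^*,4R^*]$. If $R^*=0$, the smallest value satisfies $144\beta\lambda<4$, and the cut found has capacity zero. □

Some restriction on the costs is necessary, and the following case shows how close the boundary is. Consider an undirected graph with additional hidden nodes. For $A\subseteq V$, the oracle reports the least capacity over all placements of the hidden nodes on the two sides.

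**Corollary 2.** *If the capacities are integers and no two hidden nodes are adjacent, the ratio-cut can be approximated within $O(\sqrt{\log n})$ in randomized polynomial time. If a single edge between hidden nodes is allowed, polynomially many queries cannot give a factor $o(\sqrt{n/\log n})$.*

*Proof.* A hidden node joined to the visible nodes by capacities $\gamma_i$ contributes $\min\{\gamma(A),\gamma(A')\}$. This is a basic cost, so Theorem 6 applies.

The second statement is a reading of Theorem 3.4 of [18]. After multiplication by 2, the first of the two functions used there comes from a star with unit edges and a hidden center. The second comes from two such stars on complementary halves of $V$, with one edge joining their centers. □

## 6 Conclusions and Open Problems

Subgradients of the nondifferentiable formulation, together with sorting, are enough for a provable approximation of the ratio-cut. For connected graphs the resulting factor has the same order as that of multicommodity flow. For hypergraphs with ordinary or symmetric concave costs, cut capacities alone give the factor $O(\sqrt{\log n})$ that was previously obtained from the list of hyperedges.

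We do not improve the best factor for explicitly given graphs. Our iteration bound is far above the running times observed in [8], and we have not tested the method experimentally.

Three questions remain open. Can a polylogarithmic factor be guaranteed with polylogarithmically many position vectors instead of $n$? Is the factor $\log r$ for concave edges in Theorem 4 necessary? Do the results extend to directed edges, where the symmetry used in (P1) fails?
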